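# Worst-Case Optimal Automata for Implicit Controlled Invariant Sets of Linear Systems with a Safety Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite automaton that feeds back the disturbance defines, in closed form, an implicit robust controlled invariant set (RCIS) of a linear system. We determine how large this automaton has to be. We consider systems of dimension $n\ge2$ with a nilpotent state matrix (any controllable system after deadbeat feedback) and polytopic safe and disturbance sets. We assume that an RCIS still exists when the safe set is tightened by a margin $\gamma>0$. We construct an automaton with $O(\gamma^{-n}\varepsilon^{-(n-1)})$ states whose RCIS is within distance $\varepsilon$ of the maximal one, and we prove a matching worst-case lower bound for small $\gamma$ and $\varepsilon$. For a fixed system with $K\ge2$ disturbance vertices, whose backward reachable sets converge at rate $\lambda>1$, the number of automaton states reachable from any one state can be reduced to $O(\varepsilon^{-\alpha})$, where $1/\alpha=1/(n-1)+\log\lambda/\log K$. This exponent is worst-case optimal for $n\ge3$, and for $n=K=2$. The same bounds hold for non-measurable disturbances, and the first upper bound extends to Schur stable state matrices.

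## I. Introduction

A safety controller must keep the states and inputs of a plant within given constraints forever, whatever the disturbance does. The states from which this is possible form the maximal Robust Controlled Invariant Set (RCIS). A smaller RCIS also certifies safety, but it excludes operating conditions that are in fact safe.

The classical iteration for the maximal RCIS [2] need not terminate. For linear systems, [3] gives approximations in finitely many steps. In [4], the backward reachable sets of an RCIS are shown to converge exponentially to the maximal one under an interior condition. Both approaches operate on explicit polytopes.

Implicit methods instead describe an RCIS as the projection of a polyhedron. The method of [5] uses eventually periodic inputs. It is complete without disturbances, but only weakly complete with them. Liu, Anevlavis, Ozay and Tabuada [1] let a Mealy machine react to the disturbance, and prove that every such machine yields a closed-form implicit RCIS when the state matrix is nilpotent. Their theorem does not bound the distance to the maximal RCIS, and they leave open how to choose the machine. They also report that the number of inequalities grows exponentially with the dimension.

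Finite-state safety controllers are also obtained from symbolic models. For incrementally stable systems, a uniform grid of width $\eta$ gives a controller with $O(\eta^{-n})$ states [6]. Multiscale grids and bisection reduce this number in practice [7]–[9], and our construction borrows their idea of refining only where coarse cells fail. Lower bounds on the size of abstractions of autonomous systems appear in [10]. They concern the approximation of trajectories and do not apply to safety controllers.

In this work we turn the theorem of [1] into an approximation theorem with a worst-case optimal number of states. Under the assumptions of [1], a bounded safe set and a safety margin $\gamma$, we make the following contributions for $n\ge2$:

1) We give a closed form for the sets of [1] whose size is linear in the nilpotency index, rather than exponential (Theorem 1).
2) We construct a machine with $O(\gamma^{-n}\varepsilon^{-(n-1)})$ states whose RCIS is $\varepsilon$-close to the maximal one (Theorem 2). The tree machines of [1] can need $2^{\Omega(1/\gamma)}$ states to return any nonempty set.
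3) We prove a matching lower bound for small $\gamma$ and $\varepsilon$, on systems whose disturbance set depends on $\gamma$ and $\varepsilon$ (Theorem 3).
4) For a fixed system, we find the exact worst-case exponent of the number of states reachable from one machine state, when $n\ge3$ or $n=K=2$ (Theorem 4). If the maximal RCIS is a polytope, this is also the exponent of the total number of states.

Unlike the templates in [1], our machine depends on the system and is found by a finite fixed-point computation. Our lower bounds concern machines, not arbitrary representations of RCISs.

Section II states the problem. Section III gives the construction, and Section IV proves its optimality. Section V treats non-nilpotent dynamics and non-measurable disturbances. Section VI compares with earlier machines on an example, and Section VII concludes. Proofs are collected in the Appendix.

**Notation:** $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\mathbb B$ is its unit ball. Sums of sets are Minkowski sums, and $\mathbf{CH}$ denotes the convex hull. Vector inequalities hold entrywise.

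## II. Preliminaries

We study the system
$$\Sigma:\quad x(t+1)=Ax(t)+Bu(t)+d(t),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $d\in D$. A run is *safe* if $(x(t),u(t))\in S$ for all $t\ge0$. Until Section V the disturbance is *measurable*, so $u(t)$ may depend on $d(t)$.

**Assumption 1:** $A^h=0$ for some $1\le h\le n$.

**Assumption 2:** $S=\{(x,u)\mid Gx+Hu\le f\}$ is a nonempty bounded polytope given by $p$ inequalities. The set $D$ consists of the $K$ vertices of a polytope.

Deadbeat feedback brings any controllable system into the form of Assumption 1. A convex RCIS for $D$ is also one for $\mathbf{CH}(D)$ [1, Prop. 2].

**Definition 1 (RCIS).** Let
$$\mathrm{Pre}(X)=\{x\mid \forall d\in D\ \exists u:\ (x,u)\in S,\ Ax+Bu+d\in X\}.$$
A set $X$ is an *RCIS within $S$* if $X\subseteq\mathrm{Pre}(X)$.

Unions, convex hulls and closures of RCISs are RCISs. Hence the maximal RCIS $C_{\max}$ is convex and compact.

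**Definition 2 (Machine).** A *machine* $\mathcal M$ consists of a finite set $Q$ and a map $\mathcal T:Q\times D\to Q$. Given a parameter $\theta=(\theta_{q,d})_{q\in Q,d\in D}$ with $\theta_{q,d}\in\mathbb R^m$, it controls $\Sigma$ by
$$u(t)=\theta_{s(t),d(t)},\qquad s(t+1)=\mathcal T(s(t),d(t)).$$
Let $Q_s$ be the set of machine states reachable from $s$, including $s$. The *memory* of $\mathcal M$ is $\mu(\mathcal M)=\max_s|Q_s|\le|Q|$.

The machines of [1] may also share outputs between transitions, which can only shrink the following sets. Let $C_{sub}(s)$ be the set of pairs $(x,\theta)$ for which every run from $(x,s)$ is safe, and put
$$C(\mathcal M)=\mathbf{CH}\{x\mid (x,\theta)\in C_{sub}(s)\text{ for some }s,\theta\}.$$
The main result of [1], Theorems 1 and 2 there, is that under Assumptions 1 and 2 the set $C(\mathcal M)$ is an RCIS and each $C_{sub}(s)$ is a polyhedron with a closed-form description.

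### A. Problem Setup

Let $g$ be the vector of the 1-norms of the rows of $G$. For $\delta\ge0$, define the tightened safe set
$$S_\delta=\{(x,u)\mid (x+\delta\mathbb B)\times\{u\}\subseteq S\}=\{(x,u)\mid Gx+Hu\le f-\delta g\}.$$
Let $C_\delta$ be the maximal RCIS within $S_\delta$.

**Assumption 3:** The system has *margin* $\gamma>0$, that is, $C_\gamma\ne\emptyset$.

We write $V$ and $\Delta$ for the volume and diameter of $C_{\max}$, and $R$ for a bound on $\|x\|$ over $S$. We also set
$$\kappa=\sum_{j\ge0}\|A^j\|,\qquad Z_\delta=(1-\delta)C_{\max}+\delta C_\gamma .$$
The next facts follow from the convex combination argument of [4].

**Proposition 1.** *Under Assumptions 2 and 3, let $\beta,\delta\in[0,1]$.*

*(a) $Z_\delta\subseteq C_{\delta\gamma}$ and $C_{\max}\subseteq Z_\delta+\delta\Delta\mathbb B$.*

*(b) If $Z_\delta\subseteq\mathrm{Pre}^t(C_\gamma)$, then $Z_{\beta\delta}\subseteq\mathrm{Pre}^t(Z_\beta)$.*

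We call a machine *$\varepsilon$-accurate* if $C_{\max}\subseteq C(\mathcal M)+\varepsilon\mathbb B$.

**Problem 1:** Under Assumptions 1–3, construct an $\varepsilon$-accurate machine with as few states as possible, together with a short closed form for its RCIS.

## III. Closed-Form Construction of Implicit Invariant Sets with Guaranteed Accuracy

### A. Computing $C_{sub}(s)$ without enumerating the reachable set

The description of $C_{sub}(s)$ in [1] lists every reachable closed-loop state, which can take on the order of $pK^{h+1}|Q_s|$ inequalities. We instead attach one polyhedron to each machine state, as is done for graph-constrained switching systems in [11].

Introduce variables $v_{q,j}\in\mathbb R^p$ for $q\in Q_s$ and $0\le j<h$. They bound $GA^jx$ while the machine is in state $q$. Set $v_{q,h}=R\|A^h\|g$, which is zero under Assumption 1. Let $P_s$ be the set of $(x,\theta,v)$ such that, for all $q\in Q_s$, $d\in D$ and $0\le j<h$,
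$$\begin{aligned}
GA^jx&\le v_{s,j},\\
v_{q,j+1}+GA^j(B\theta_{q,d}+d)&\le v_{\mathcal T(q,d),j},\\
v_{q,0}+H\theta_{q,d}&\le f .
\end{aligned}\tag{2}$$
This system has $ph+p(h+1)K|Q_s|$ inequalities.

**Theorem 1.** *Let Assumption 2 hold, and let $A$ and $h\ge1$ be arbitrary.*

*(a) The projection of $P_s$ onto $(x,\theta)$ lies in $C_{sub}(s)$. The convex hull of the projections of the sets $P_s$ onto $x$ is an RCIS.*

*(b) The projection of $P_s$ onto $(x,\theta)$ contains every pair whose runs from $s$ all stay in $S_\delta$, where $\delta=2R\|A^h\|$.*

*In particular, under Assumption 1 this projection equals $C_{sub}(s)$.*

As in [1], the convex hull is represented by the lifting of Balas [12]. Take a copy $(x_s,\theta_s,v_s)$ of the variables for each $s$, and multiply the constant terms in (2) by a weight $\pi_s\ge0$. Then require $\sum_s\pi_s=1$ and $x=\sum_sx_s$. A zero weight forces $x_s=0$, because $S$ is bounded. Thus, under Assumption 1, $C(\mathcal M)$ is the projection of a polyhedron with $O(phK|Q|\mu(\mathcal M))$ inequalities.

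### B. Selecting the machine

The machine will keep a quantized estimate of the plant state. Near the boundary of $C_{\max}$ the estimate must be precise, while farther inside it can be coarse. We let the machine move from fine cells to coarse cells, but never back. Earlier rounding errors are then always small enough for the current cell.

Fix $\varepsilon\in(0,1]$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. For $0\le k\le J$, put $\gamma_k=2^{-k}\gamma$ and $\eta_k=\gamma_k/\kappa$. A *cube of level $k$* is a set $\eta_k(i+[0,1]^n)$ with $i\in\mathbb Z^n$. Let $W_k$ be the largest family of level-$k$ cubes such that every $q\in W_k$ satisfies
$$\forall d\in D\ \ \exists\,\xi\in q,\ u\in\mathbb R^m,\ q'\in W_k:\qquad (\xi,u)\in S_{\gamma_k},\quad A\xi+Bu+d\in q'.\tag{3}$$

**Algorithm 1: Construct the machine $\mathcal M_\varepsilon$**

1. For each $k$, start from all level-$k$ cubes that meet $R\mathbb B$. Delete cubes that violate (3) until none does. The result is $W_k$.
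2. Let $Q$ consist of the cubes in $\bigcup_kW_k$ that are not contained in a larger cube of this family.
3. For $q\in Q$ and $d\in D$, take $\xi,u,q'$ from (3). Set $\xi_{q,d}=\xi$ and $\theta^*_{q,d}=u$. Let $\mathcal T(q,d)$ be the cube of $Q$ that contains $q'$.

Each triple $(q,d,q')$ requires one linear feasibility test in $n+m$ variables. For fixed $n$, the number of tests is polynomial in $K$ and $\kappa R/(\gamma\varepsilon)$. No knowledge of $C_{\max}$ is needed.

**Theorem 2.** *Under Assumptions 1–3, the cubes of $Q$ cover $C_{\varepsilon\gamma}$, and $(x,\theta^*)\in C_{sub}(q)$ whenever $x\in q\in Q$. Hence*
$$C_{\varepsilon\gamma}\subseteq C(\mathcal M_\varepsilon)\subseteq C_{\max},$$
*and $\mathcal M_\varepsilon$ is $\Delta\varepsilon$-accurate. Moreover,*
$$|Q|\le V\Big(\frac\kappa\gamma\Big)^n\Big(1+2n\sum_{k=1}^J2^{k(n-1)}\Big).\tag{4}$$
*For $n\ge2$, this gives $|Q|\le n2^{n+1}V(\kappa/\gamma)^n\varepsilon^{-(n-1)}$.*

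The bound does not involve the number of inputs, constraints or disturbance vertices. Using only the finest grid would give order $(\gamma\varepsilon)^{-n}$. We show next that in the worst case nothing more can be saved.

## IV. Optimality of the Number of States

The lower bounds below apply to the memory, and therefore also to $|Q|$. Their proofs use a single initial state and a single value of $\theta$. They thus cover every finite-state controller allowed in [1, Thm. 2], even if its transitions depend on $\theta$.

### A. Worst case over systems

**Theorem 3.** *For every $n\ge2$ there are a constant $c>0$, a box $X$, and a controllable single-input pair $(A,B)$ with $A^n=0$, all depending only on $n$, with the following properties for all $\gamma,\varepsilon\in(0,c]$.*

*(a) There are $S$ and $D$ satisfying Assumption 2, with margin $\gamma$ and $C_{\max}=X$, for which every $\varepsilon$-accurate machine has*
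$$\mu(\mathcal M)\ge c\,\gamma^{-n}\varepsilon^{-(n-1)}.$$

*(b) If also $\gamma\log\frac1{\gamma\varepsilon}\le c$, there is such a system with $K=2$ for which every $\varepsilon$-accurate machine has*
$$\mu(\mathcal M)\ge c\,\gamma^{-n}\varepsilon^{-(n-1)}\Big/\log\tfrac1{\gamma\varepsilon}.$$

For these systems $\kappa$, $V$ and $\Delta$ depend only on $n$. Theorems 2 and 3(a) therefore match up to a factor depending only on $n$, jointly in $\gamma$ and $\varepsilon$.

In the proof, the state drifts away from a facet of $X$ for about $1/\gamma$ steps. Throughout this time the machine has to know the state to within about $\gamma\varepsilon$.

### B. A fixed system

The disturbance set in Theorem 3 changes with $\varepsilon$. For a fixed system the exponent is smaller, because the controller can leave the boundary of $C_{\max}$ at a geometric rate.

**Definition 3 (Rate).** The system has *rate* $\lambda>1$ if there is $c_0\ge1$ such that $Z_\delta\subseteq\mathrm{Pre}^t(C_\gamma)$ for all integers $t\ge0$ and all $\delta\in(0,1]$ with $\delta\lambda^t\ge c_0$.

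The backward reachable sets of $C_\gamma$ then approach $C_{\max}$ with error $O(\lambda^{-t})$. The following is an explicit version of [4, Thm. 1] for our setting.

**Proposition 2.** *Under Assumptions 1–3, the system has rate $\lambda=\big(1-\gamma/(\kappa\Delta)\big)^{-1/h}$.*

For $n\ge2$ and $K\ge2$, define $\alpha$ by
$$\frac1\alpha=\frac1{n-1}+\frac{\log\lambda}{\log K}.\tag{5}$$

**Theorem 4.** *Let $n\ge2$, $K\ge2$ and $\lambda>1$.*

*(a) Fix a system that satisfies Assumptions 1–3 and has rate $\lambda$. As $\varepsilon\to0$, it has $\varepsilon$-accurate machines with $\mu(\mathcal M)=O(\varepsilon^{-\alpha})$. If $C_{\max}$ is a polytope, these machines can be chosen with $|Q|=O(\varepsilon^{-\alpha})$. In general, there are $\varepsilon$-accurate machines with $|Q|=O(\varepsilon^{-(\alpha+n-1)/2})$.*

*(b) Suppose $n\ge3$ or $K=2$. There is a system satisfying Assumptions 1–3, with rate $\lambda$, for which every $\varepsilon$-accurate machine has $\mu(\mathcal M)=\Omega(\varepsilon^{-\alpha})$ as $\varepsilon\to0$. It arises by deadbeat feedback from a single-input system with box constraints on the state and input, and its maximal RCIS is a box.*

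A tree deep enough to reach $C_\gamma$ has on the order of $\varepsilon^{-\log K/\log\lambda}$ nodes, and this exponent is unbounded as $\lambda\downarrow1$. The machines in (a) start as trees and then switch to the cubes of Theorem 2. Their memory exponent $\alpha$ is smaller than both the tree exponent and $n-1$.

Letting $\lambda\downarrow1$ in (b) shows that $n-1$ is the supremum of the exponents of fixed systems, already for $K=2$. Part (b) also shows that no finite machine need attain $C_{\max}$ exactly, even when it is a box.

## V. Beyond Nilpotent Dynamics and Measurable Disturbances

Theorem 1 allows us to drop nilpotency. The next result applies to every stabilizable system, provided it has a margin after stabilizing feedback.

**Corollary 1.** *Let Assumptions 2 and 3 hold, let $A$ be Schur stable, and let $\varepsilon\in(0,1]$. Choose $h$ with $4R\|A^h\|\le\varepsilon\gamma$. There is a machine whose number of states is at most $2^n$ times the bound (4), and for which the RCIS of Theorem 1(a) contains $C_{\varepsilon\gamma}$.*

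One might hope that a well-chosen linear feedback, in place of the deadbeat one, lowers the exponent $n-1$. In the worst case it does not.

**Proposition 3.** *For all $n\ge2$ and $\lambda>1$ there is a system $x^+=w+d$, satisfying Assumptions 2 and 3, with the following property. For every gain $F$, every $\varepsilon$-accurate machine for the system obtained by substituting $w=Fx+u$ has*
$$\mu(\mathcal M)=\Omega\big(\varepsilon^{-(n-1)/(1+\log_2\lambda)}\big)\quad\text{as }\varepsilon\to0,$$
*with a constant that may depend on $F$.*

For a non-measurable disturbance, the quantifiers in $\mathrm{Pre}$ become $\exists u\,\forall d$. The reduction in [1, Thm. 4] raises the dimension to $n+m$, which would worsen our exponents. We can avoid it by restricting the outputs. The machine then needs $d(t)$ only after $u(t)$ has been applied.

**Corollary 2.** *Theorems 1–4 and Corollary 1 hold with the same bounds for non-measurable disturbances. Here RCISs, margins and rates are defined with $\exists u\,\forall d$, and both $\theta_{q,d}$ and the pair $(\xi,u)$ in (3) are required to be independent of $d$.*

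## VI. Case Study

For $0<\sigma<1/3$, consider the scalar system
$$x^+=(1-\sigma)x+w+d,\qquad |x|\le3,\quad |w|\le\sigma,\quad d\in\{\pm2\sigma\}.$$
The deadbeat feedback $w=-(1-\sigma)x+u$ gives $x^+=u+d$, so $\kappa=1$ and $V\le6$. The input $w=0$ keeps $[-2,2]$ invariant within $S_\sigma$, so the system has margin $\gamma=\sigma$. By (4), $\mathcal M_\varepsilon$ has at most $6(1+2J)/\sigma$ states.

Now suppose that the depth-$L$ tree machine of [1] gives a nonempty RCIS. Take two safe runs with the same initial condition and parameter. Drive one with $2\sigma$ and the other with $-2\sigma$. Their gap $e$ satisfies $e^+\ge(1-\sigma)e+2\sigma$, so it eventually exceeds 1.

From then on, give both runs the same disturbances, so that $e^++2\ge(1-\sigma)(e+2)$. The tree remembers only the last $L$ disturbances, so $e=0$ after $L$ steps. Hence
$$2\ge3(1-\sigma)^L\ge3(1-L\sigma),$$
and $L\ge1/(3\sigma)$. For the simple loops of [1] and the eventually periodic inputs of [5], the gap closes in one step, so their sets are empty.

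For $\sigma=0.01$, a tree needs more than $10^{10}$ states before it returns any point. Algorithm 1 covers $[-2,2]$ with at most 600 states. With at most 12,600 states it comes within $0.006$ of $C_{\max}$.

## VII. Conclusion

For nilpotent systems of dimension $n\ge2$ with polytopic constraints and margin $\gamma$, the worst-case size of an $\varepsilon$-accurate machine is $\Theta(\gamma^{-n}\varepsilon^{-(n-1)})$, and Algorithm 1 attains it. For fixed systems with $n\ge3$ or $n=K=2$, the worst-case memory exponent is given by (5).

Some gaps remain. When $C_{\max}$ is not required to be a polytope, we have only placed the worst-case exponent of the total number of states of such a fixed system between $\alpha$ and $(\alpha+n-1)/2$. The exact exponent for $n=2$, $K>2$ is open, and we do not know whether the logarithm in Theorem 3(b) is necessary.

## References

[1] Z. Liu, T. Anevlavis, N. Ozay, and P. Tabuada, "Automaton-based implicit controlled invariant set computation for discrete-time linear systems," arXiv preprint, Sept. 2021.

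[2] D. Bertsekas, "Infinite time reachability of state-space regions by using feedback control," *IEEE Trans. Autom. Control*, vol. 17, no. 5, 1972.

[3] M. Rungger and P. Tabuada, "Computing robust controlled invariant sets of linear systems," *IEEE Trans. Autom. Control*, vol. 62, no. 7, 2017.

[4] Z. Liu and N. Ozay, "On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems," arXiv:2207.04726, 2022.

[5] T. Anevlavis, Z. Liu, N. Ozay, and P. Tabuada, "Controlled invariant sets: implicit closed-form representations and applications," arXiv:2107.08566.

[6] A. Girard, "Low-complexity quantized switching controllers using approximate bisimulation," arXiv:1209.4576, 2012.

[7] A. Girard, G. Gössler, and S. Mouelhi, "Safety controller synthesis for incrementally stable switched systems using multiscale symbolic models," *IEEE Trans. Autom. Control*, vol. 61, no. 6, 2016.

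[8] K. Hsu, R. Majumdar, K. Mallik, and A.-K. Schmuck, "Lazy abstraction-based control for safety specifications," arXiv:1804.02666, 2018.

[9] Y. Li and J. Liu, "Invariance control synthesis for switched nonlinear systems: an interval analysis approach," *IEEE Trans. Autom. Control*, vol. 63, no. 7, 2018.

[10] G. Delimpaltadakis and G. Gleizer, "An information theory of finite abstractions and their fundamental scalability limits," arXiv:2512.03977, 2025.

[11] N. Athanasopoulos, K. Smpoukis, and R. M. Jungers, "Invariant sets analysis for constrained switching systems," *IEEE Control Syst. Lett.*, vol. 1, no. 2, 2017.

[12] E. Balas, "Disjunctive programming: properties of the convex hull of feasible points," *Discrete Appl. Math.*, vol. 89, 1998.

[13] A. Nerode, "Linear automaton transformations," *Proc. Amer. Math. Soc.*, vol. 9, 1958.

[14] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, 1975.

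## Appendix

**Proof of Proposition 1.** (a) We have $(1-\delta)S+\delta S_\gamma\subseteq S_{\delta\gamma}$. Combining admissible inputs for $C_{\max}$ and $C_\gamma$ with weights $1-\delta$ and $\delta$ shows that $Z_\delta$ is an RCIS within $S_{\delta\gamma}$. For $x\in C_{\max}$ and $\bar x\in C_\gamma$, the point $(1-\delta)x+\delta\bar x$ is within $\delta\Delta$ of $x$.

(b) By convexity, $Z_{\beta\delta}=(1-\beta)C_{\max}+\beta Z_\delta$. Keep the first component in $C_{\max}$, steer the second to $C_\gamma$ in $t$ steps, and combine the inputs with weights $1-\beta$ and $\beta$. ∎

**Proof of Theorem 1.** (a) Let $(x,\theta,v)\in P_s$ and $d\in D$. The first and third lines of (2) give $(x,\theta_{s,d})\in S$. Hence $\|x\|\le R$, and $GA^jx\le v_{s,j}$ also holds for $j=h$. For $x^+=Ax+B\theta_{s,d}+d$ and $j<h$, we get
$$GA^jx^+\le v_{s,j+1}+GA^j(B\theta_{s,d}+d)\le v_{\mathcal T(s,d),j}.$$
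Since $Q_{\mathcal T(s,d)}\subseteq Q_s$, the point $(x^+,\theta,v)$, with unused variables dropped, lies in $P_{\mathcal T(s,d)}$. By induction every run is safe. The union of the projections onto $x$ is therefore an RCIS, and so is its convex hull.

(b) For $q\in Q_s$, let $Y_q$ be the set of plant states that occur together with $q$ in runs from $(x,s)$. This set is nonempty and lies in $R\mathbb B$. For $j<h$, define entrywise
$$v_{q,j}=\sup_{y\in Y_q}GA^jy+\delta g .$$
The first line of (2) holds because $x\in Y_s$. The third holds because the runs stay in $S_\delta$. Since $AY_q+B\theta_{q,d}+d\subseteq Y_{\mathcal T(q,d)}$, every $y\in Y_q$ satisfies
$$GA^{j+1}y+\delta g+GA^j(B\theta_{q,d}+d)\le v_{\mathcal T(q,d),j}.$$
For $j<h-1$, taking the supremum over $y$ gives the second line. For $j=h-1$, use $GA^hy+\delta g\ge R\|A^h\|g=v_{q,h}$. ∎

**Proof of Theorem 2.** *Covering.* The family of level-$k$ cubes that meet $C_{\gamma_k}$ satisfies (3): choose $\xi\in q\cap C_{\gamma_k}$ and use invariance. All these cubes therefore belong to $W_k$. Taking $k=J$ shows that $Q$ covers $C_{\gamma_J}\supseteq C_{\varepsilon\gamma}$.

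*Safety.* Consider a run with parameter $\theta^*$ and $x(0)\in s(0)$. Let $k(t)$ be the level of $s(t)$. By construction, $k(t)$ is nonincreasing. Put $\xi(t)=\xi_{s(t),d(t)}$, and define
$$\zeta(0)=x(0)-\xi(0),\qquad \zeta(t+1)=A\xi(t)+Bu(t)+d(t)-\xi(t+1).$$
Each $\zeta(t)$ is a difference of two points of the cube $s(t)$, so $\|\zeta(t)\|\le\eta_{k(t)}$. By (1),
$$x(t)-\xi(t)=\sum_{j=0}^tA^j\zeta(t-j).$$
Since $\eta_{k(t-j)}\le\eta_{k(t)}$, this vector has norm at most $\kappa\eta_{k(t)}=\gamma_{k(t)}$. As $(\xi(t),u(t))\in S_{\gamma_{k(t)}}$, we conclude that $(x(t),u(t))\in S$. In particular, every cube of $Q$ lies in $C_{\max}$. The accuracy follows from Proposition 1(a).

*Counting.* There are at most $V\eta_0^{-n}$ cubes of level 0 in $Q$. Let $q\in Q$ have level $k\ge1$. The level-$(k-1)$ cube containing $q$ is not in $W_{k-1}$, so $q$ does not meet $C_{\gamma_{k-1}}$. By Proposition 1(a), that set contains a translate of $(1-2^{1-k})C_{\max}$. The level-$k$ cubes of $Q$ therefore have total volume at most
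$$V-(1-2^{1-k})^nV\le n2^{1-k}V.$$
Dividing by $\eta_k^n=2^{-kn}(\gamma/\kappa)^n$ and summing over $k$ gives (4). For $n\ge2$, the last factor in (4) is at most $4n2^{J(n-1)}\le4n(2/\varepsilon)^{n-1}$. ∎

**The systems used in Theorems 3 and 4(b).** Put $r=n-1$ and write $x=(y,z)\in\mathbb R^r\times\mathbb R$. For an integer $K\ge2$, let $a=K^{-1/r}$. Let $E$ be $a$ times the matrix that cyclically permutes the $r$ coordinates, and let $\mathbf e$ be the first unit vector. For $\lambda\ge1$, consider
$$y^+=Ey+\mathbf e\,w+d^y,\qquad z^+=\lambda z-w+d^z,\tag{6}$$
with scalar input $w$. Its matrices are $A_0=\mathrm{diag}(E,\lambda)$ and $B=(\mathbf e,-1)$.

The pair $(E,\mathbf e)$ is controllable, and the eigenvalues of $E$ have modulus $a<\lambda$. Hence $(A_0,B)$ is controllable. Let $F$ be its deadbeat gain, and put $w=Fx+u$ and $A=A_0+BF$. Constraints on $(x,w)$ define $S$ through this substitution.

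In all our examples $0\in C_{\max}$. If $\mathcal M$ is $\varepsilon$-accurate, then $C(\mathcal M)$ contains a point with $z\le\varepsilon$. Since $z$ is a linear function,
$$\text{there are $s$ and $(x(0),\theta)\in C_{sub}(s)$ with } z(0)\le\varepsilon.\tag{7}$$
We fix these and count the machine states reached from $s$, by a distinguishability argument in the style of [13].

**Lemma 1.** *Let $c_1=2\sum_{j=1}^n\|A_0^{-j}B\|$. Suppose that two runs of (6), with the same $\theta$, reach the same machine state with plant states $x$ and $x'$, possibly at different times. Continue both with the same $n$ disturbances. If $|w|\le\omega$ in both continuations, then $\|x-x'\|\le c_1\omega$.*

*Proof.* Both continuations use the same inputs $u$. Since $A^n=0$, they end in the same plant state. In terms of (6), this means
$$A_0^n(x-x')+\sum_{j=0}^{n-1}A_0^{n-1-j}B(w_j-w_j')=0.$$
Multiplying by $A_0^{-n}$ gives the claim. ∎

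The next lemma is a standard uniqueness argument for radix expansions.

**Lemma 2.** *Let $b_j=j\mathbf e+j^2E^{-1}\mathbf e$ for $0\le j<K$. For $\ell\ge1$, the $K^\ell$ sums $\sum_{i=0}^{\ell-1}E^{\ell-1-i}b_{j_i}$ are pairwise at distance at least $a^{\ell-1}$.*

*Proof.* Let $\Lambda$ be the lattice generated by $\mathbf e,E^{-1}\mathbf e,\dots,E^{-(r-1)}\mathbf e$. These vectors lie on distinct coordinate axes and have norm at least 1. So every nonzero element of $\Lambda$ has norm at least 1.

Since $E^{-r}=KI$, the set $E^{-1}\Lambda$ is the sublattice whose $\mathbf e$-coefficient is divisible by $K$. The $b_j$ are therefore pairwise incongruent modulo $E^{-1}\Lambda$.

The difference of two sums is $E^{\ell-1}\chi$, where $\chi=\sum_iE^{-i}(b_{j_i}-b_{j_i'})\in\Lambda$. If $i$ is the first index with $j_i\ne j_i'$, then $E^i\chi\equiv b_{j_i}-b_{j_i'}$ modulo $E^{-1}\Lambda$. Hence $\chi\ne0$, and $\|E^{\ell-1}\chi\|=a^{\ell-1}\|\chi\|\ge a^{\ell-1}$. ∎

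**Proof of Theorem 3.** Use (6) with $a=2^{-1/r}$ and $\lambda=1$. Then $A$, $B$, $F$ and $c_1$ depend only on $n$. Put
$$\rho=\frac5{1-a},\qquad\sigma=4(1+\|F\|)\gamma,\qquad\omega=4\sigma\varepsilon,\qquad\nu=\Big(c_1+1+\frac2{1-a}\Big)\omega .$$
Take $c$ small enough that $\sigma\le1$, $\nu\le1$ and $\varepsilon\le1/24$. Impose the constraints
$$\|y\|\le\rho,\qquad0\le z\le1,\qquad|w|\le\sigma z,$$
and let $X$ be the box given by the first two. The disturbance sets chosen below satisfy $\|d^y\|\le3$ and $2\omega\le d^z\le3\omega\le\sigma/2$.

*Maximal RCIS and margin.* Every admissible step gives $\|y^+\|\le a\rho+4=\rho-1$. The feedback $w=\sigma z$ gives $z^+=(1-\sigma)z+d^z\in[0,1]$. Thus $C_{\max}=X$.

The feedback $w=\sigma(z-\frac14)$ keeps the set $\{\|y\|\le\rho-1,\ \frac14\le z\le\frac34\}$ invariant. Perturb a state in this set by $e\in\gamma\mathbb B$, with $u$ fixed. The perturbed state is in $X$, and $w$ changes to $w+Fe$, where
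$$|w+Fe|\le\sigma z-\sigma/4+\|F\|\gamma=\sigma z-\gamma\le\sigma(z-\gamma).$$
So the system has margin $\gamma$.

*Drift.* Start as in (7), and let $N=\lfloor1/(6\sigma)\rfloor$. By induction on $t\le N$, every run satisfies
$$z(t)\le\varepsilon+4\omega t\le4\varepsilon,\qquad|w(t)|\le\omega,\qquad\omega\le z(t+1)-z(t)\le4\omega.\tag{8}$$

*Counting.* Let $\mathcal W\subseteq D^\ell$ be a set of words whose sums $\sum_iE^{\ell-1-i}d^y_i$ are pairwise at distance at least $\nu$. Fix $d_*\in D$, and put $k=4\ell+\lfloor c_1\rfloor+1$. Consider the histories consisting of $t$ copies of $d_*$ followed by a word of $\mathcal W$, where $t$ is a nonnegative multiple of $k$ with $t+\ell+n\le N$.

For two histories with different $t$, (8) shows that the final values of $z$ differ by at least $(k-4\ell)\omega>c_1\omega$. For two histories with the same $t$ and different words, the final values of $y$ differ by at least $\nu-2\omega/(1-a)>c_1\omega$. By (8) and Lemma 1, all these histories lead to distinct machine states. Therefore
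$$\mu(\mathcal M)\ge|\mathcal W|\,\frac{N-\ell-n}{k}\ge\frac{c'|\mathcal W|}{\sigma\ell},\tag{9}$$
where the last inequality holds if $\sigma\ell\le c'$, for some $c'>0$ depending only on $n$.

For (a), take
$$D=\big\{\big(y,\ \omega(2+\|y\|_2^2/r)\big)\ \big|\ y\in\nu\mathbb Z^r,\ \|y\|\le1\big\}.$$
These points lie on the graph of a strictly convex function, so each is a vertex of $\mathbf{CH}(D)$. Use $\ell=1$ and $\mathcal W=D$. Then $|\mathcal W|\ge\nu^{-r}$, and $\nu$ is a constant multiple of $\gamma\varepsilon$. After decreasing $c$, (9) gives the claim.

For (b), take $D=\{(b_0,2\omega),(b_1,2\omega)\}$, noting that $\|b_1\|\le3$. Let $\ell$ be the largest integer with $a^{\ell-1}\ge\nu$. By Lemma 2 we may use $\mathcal W=D^\ell$. Then $|\mathcal W|=a^{-r\ell}>\nu^{-r}$ and $\ell\le1+r\log_2(1/\nu)$. For small $c$, the additional hypothesis ensures $\sigma\ell\le c'$, and (9) gives the claim. ∎

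**Proof of Proposition 2.** Let $\bar x\in C_\gamma$ and $\|e\|\le\gamma/\kappa$. From $\bar x+e$, apply the inputs that keep the run from $\bar x$ in $C_\gamma$ and within $S_\gamma$. The two runs differ by $A^je$ at time $j$. This has norm at most $\gamma$ and vanishes at $j=h$. Thus
$$C_\gamma+(\gamma/\kappa)\mathbb B\subseteq\mathrm{Pre}^h(C_\gamma)\subseteq C_{\max}.$$
In particular, $\beta=\gamma/(\kappa\Delta)\le1/2$ and $Z_{1-\beta}\subseteq\mathrm{Pre}^h(C_\gamma)$. Applying Proposition 1(b) repeatedly gives $Z_{(1-\beta)^k}\subseteq\mathrm{Pre}^{kh}(C_\gamma)$.

The sets $Z_\delta$ decrease with $\delta$, and the sets $\mathrm{Pre}^t(C_\gamma)$ increase with $t$. If $\delta\lambda^t\ge\lambda^h$, then $\delta\ge(1-\beta)^k$ for $k=\lfloor t/h\rfloor$. So Definition 3 holds with $c_0=\lambda^h$. ∎

**Proof of Theorem 4.** Put $r=n-1$ and $\tau=\log K/\log\lambda$, so that $\alpha=r\tau/(r+\tau)$.

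(a) By [14], a compact convex set in $\mathbb R^n$ contains $O(\varepsilon^{-(n-1)/2})$ points whose convex hull is within Hausdorff distance $\varepsilon$ of the set. Take such points $x_1,\dots,x_{N_0}$ for $C_{\max}$. If $C_{\max}$ is a polytope, take its vertices instead, so that $N_0=O(1)$. Fix $\bar x\in C_\gamma$, and put $x_i'=(1-\varepsilon)x_i+\varepsilon\bar x\in Z_\varepsilon$. Every point of $C_{\max}$ is within $(1+\Delta)\varepsilon$ of the convex hull of the $x_i'$.

Fix $\phi\in(0,1)$, and set
$$t=\lceil\phi\log_\lambda(1/\varepsilon)\rceil,\qquad\delta=\varepsilon\lambda^t/c_0 .$$
For small $\varepsilon$ we have $\delta\in[\varepsilon,1]$. Definition 3 gives $Z_{\varepsilon/\delta}\subseteq\mathrm{Pre}^t(C_\gamma)$. By Proposition 1,
$$Z_\varepsilon\subseteq\mathrm{Pre}^t(Z_\delta)\subseteq\mathrm{Pre}^t(C_{\delta\gamma}).$$

Start with the machine $\mathcal M_\delta$ and its parameter $\theta^*$. For each $i$, add a tree whose nodes are the disturbance words of length less than $t$. It has at most $K^t$ nodes. Give it the outputs of a strategy that safely steers $x_i'$ into $C_{\delta\gamma}$ in $t$ steps. Direct each last transition to a cube of $\mathcal M_\delta$ that contains the resulting plant state.

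By Theorem 2, all runs from $x_i'$ and the root of its tree are safe. The combined machine is thus $(1+\Delta)\varepsilon$-accurate, and
$$\mu(\mathcal M)=O\big(\varepsilon^{-\phi\tau}+\varepsilon^{-(1-\phi)r}\big),\qquad|Q|=O\big(N_0\varepsilon^{-\phi\tau}+\varepsilon^{-(1-\phi)r}\big).$$
For $\phi=r/(r+\tau)$, both $\phi\tau$ and $(1-\phi)r$ equal $\alpha$. For $\phi=r/(2r+2\tau)$, both $r/2+\phi\tau$ and $(1-\phi)r$ equal $(\alpha+r)/2$. Rescaling $\varepsilon$ proves (a).

(b) Use (6) with the given $K$ and $\lambda$, and with $D=\{(b_j,0)\mid0\le j<K\}$. For $r\ge2$ these points lie on a parabola, and for $r=1$ there are two of them. In both cases they are the vertices of $\mathbf{CH}(D)$. Impose
$$\|y\|\le\rho,\qquad0\le z\le1,\qquad0\le w\le\lambda,\qquad\text{where }\rho=\frac{\lambda+1+\max_j\|b_j\|}{1-a}.$$
Every admissible step gives $\|y^+\|\le\rho-1$. The feedback $w=\max\{0,\lambda z-\frac12\}$ gives $z^+=\min\{\lambda z,\frac12\}$. Hence $C_{\max}$ is the whole state box.

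This feedback keeps $Y=\{\|y\|\le\rho-1,\ z=\frac12\}$ invariant. On $Y$, the pairs $(x,w)$ form a compact subset of the interior of the constraints. So $Y\subseteq C_\gamma$ for some $\gamma\in(0,\frac14]$. Points of $Z_\delta$ have $z\ge\delta\gamma$, and the feedback brings them to $Y$ in $t$ steps whenever $\delta\lambda^t\ge1/(2\gamma)$. The system therefore has rate $\lambda$.

Start as in (7). Safety requires $w(t)\ge0$ and $z(t+1)\ge0$, so
$$z(t)\le\varepsilon\lambda^t,\qquad0\le w(t)\le\varepsilon\lambda^{t+1}.$$
By Lemma 2, two distinct words of length $\ell$ produce values of $y(\ell)$ at distance at least $a^{\ell-1}-2\varepsilon\lambda^\ell/(1-a)$. If they lead to the same machine state, Lemma 1 bounds this distance by $c_1\varepsilon\lambda^{\ell+n}$.

Hence there is $c_2>0$, independent of $\varepsilon$ and $\ell$, such that all $K^\ell$ words lead to distinct states whenever $(\lambda/a)^\ell\le c_2/\varepsilon$. Take the largest such $\ell$. Since $\log(\lambda/a)=(\log K)/\alpha$, we obtain $\mu(\mathcal M)\ge K^\ell\ge K^{-1}(c_2/\varepsilon)^\alpha$. ∎

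**Proof of Corollary 1.** The proof of Theorem 2 uses Assumption 1 only through $\kappa<\infty$, which holds for Schur stable $A$. Apply it to the safe set $S_{\varepsilon\gamma/2}$, for which the system has margin $\gamma/2$. The resulting cubes cover $C_{\varepsilon\gamma}$, and the runs from them stay in $S_{\varepsilon\gamma/2}$. The bound (4) grows by a factor of at most $2^n$. Since $2R\|A^h\|\le\varepsilon\gamma/2$, Theorem 1(b) applies. ∎

**Proof of Proposition 3.** Write $x=(y,z)$ and $w=(w^y,w^z)$ in $\mathbb R^r\times\mathbb R$, where $r=n-1$. Let $D=\{\pm1\}^r\times\{0\}$. Impose $\|y\|\le4$, $z,w^z\in[0,1]$, and
$$\begin{aligned}
\|w^y-y/2\|&\le5z,&1-w^z&\le\lambda z,\\
\|w^y+y/2\|&\le5(1-z),&w^z&\le\lambda(1-z).
\end{aligned}$$
The feedback $w=\big((\frac12-z)y,\ 1-z\big)$ shows that $C_{\max}$ is the state box. The input $w=(0,\frac12)$ keeps $\{\|y\|\le3,\ z=\frac12\}$ invariant with all constraints strict. So the system has a positive margin, for every $F$.

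Start as in (7). The constraints force $z(t)\le\varepsilon\lambda^t$ for even $t$, and $1-z(t)\le\varepsilon\lambda^t$ for odd $t$. Consequently,
$$\|y(t+1)-(-1)^ty(t)/2-d^y(t)\|\le5\varepsilon\lambda^t.\tag{10}$$
In each coordinate, distinct sign sequences give distinct sums $\sum_{i<\ell}\pm2^{-i}$, and these are at least $2^{2-\ell}$ apart. Thus two distinct words of length $\ell$ produce values of $y(\ell)$ at distance at least $2^{2-\ell}-20\varepsilon\lambda^\ell$.

Suppose that these words lead to the same machine state. Continue both runs with the same two disturbances, and let $e_j$ be the difference of their values of $y(\ell+j)$. Write $\approx$ for equality up to $O(\varepsilon\lambda^\ell)$, with a constant depending only on $F$ and $\lambda$. Let $F_{yy}$ be the upper left $r\times r$ block of $F$.

The runs receive the same $u$, and their $z$-coordinates agree up to $O(\varepsilon\lambda^\ell)$. Hence $e_1\approx F_{yy}e_0$ and $e_2\approx F_{yy}e_1$. By (10), $e_1\approx\iota e_0/2$ and $e_2\approx-\iota e_1/2$, where $\iota=(-1)^\ell$. It follows that $F_{yy}e_0\approx\iota e_0/2$ and $F_{yy}e_0\approx-\iota e_0/2$, so $e_0\approx0$.

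This contradicts the separation above whenever $(2\lambda)^\ell\le c_3/\varepsilon$, for a suitable $c_3>0$. For the largest such $\ell$, we obtain $\mu(\mathcal M)\ge2^{r\ell}=\Omega(\varepsilon^{-r/(1+\log_2\lambda)})$. ∎

**Proof of Corollary 2.** In Theorem 1, the invariance step uses the input $\theta_{s,d}$, which is now independent of $d$. In Propositions 1 and 2 and Theorems 2 and 4(a), each input comes from the definition of $\mathrm{Pre}$, from (3), or from a convex combination of such inputs. These inputs are now independent of the current disturbance as well. The estimates are unchanged, and Corollary 1 follows as before.

The feedback laws in the proofs of Theorems 3 and 4(b) do not use $d$. Those systems therefore keep their maximal RCIS, margin and rate. Restricting $\theta$ can only shrink $C_{sub}(s)$, so the lower bounds remain valid. ∎
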